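# Consistency of generalized least squares under spatial confounding for every discrete exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the generalized least squares (GLS) estimator of a linear exposure effect under spatial confounding when the exposure may be a deterministic function of location. We prove that if the exposure takes finitely many values, GLS with a Matérn working covariance and a nugget is consistent under infill asymptotics for every continuous confounder, fixed or random. Beyond non-degeneracy, nothing is assumed about the arrangement of these values in space. We need no exposure noise, no positivity and no regularity of the borders between exposure levels, and the confounder may be rougher than the exposure. The result follows from a finite-sample inequality: the absolute GLS weights have a bounded sum, uniformly over exposure maps. We also show that suitably tuned GLS is minimax up to constants for each individual map, and give conditions under which its usual confidence interval is valid. Finally, we show that the consistency theorem fails for every bounded infinite set of exposure values, and that it fails for the squared exponential kernel even when the exposure is the indicator of a half-space.

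## 1 Introduction

A spatial confounder is an unmeasured variable that varies continuously over a region and is related to both the exposure and the outcome. The usual remedy is to add a Gaussian process (GP) to the regression and estimate the exposure effect by generalized least squares (GLS). Whether this removes the bias was long disputed (Hodges and Reich, 2010; Paciorek, 2010). Gilbert et al. (2025) proved that it does so asymptotically, for every continuous confounder, provided the exposure contains independent non-spatial noise. Many exposures contain none. A regulation, a water supplier or a land-cover class is determined by location. We show that for such discrete exposures the noise assumption can be removed without putting anything in its place.

Most earlier work asks the exposure to have unconfounded variation at fine spatial scales. Paciorek (2010) expressed this through range parameters, and Guan et al. (2023) through spectra. Schnell and Papadogeorgou (2020) related it to positivity, the requirement that every exposure level be possible at every value of the confounder. Dupont et al. (2022) and Gilbert et al. (2025) assume noise, which is the extreme case of fine-scale variation.

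The results available without noise restrict the confounder instead. Bolin and Wallin (2024) obtain consistency for a fixed exposure outside the reproducing kernel Hilbert space (RKHS) of the working covariance. Their spatial term is a draw from the working model plus an element of that space. Datta and Stein (2025) give sharp estimability conditions for Gaussian fields whose cross-covariance is smoother than the covariance of the exposure. Huang (2026) develops an operator version, assuming that confounding vanishes at high frequencies, and lists point-sampled GLS with a nugget as open. For binary exposures, Woodward et al. (2025) write GLS as a weighting estimator and bound its bias through a quadratic measure of the autocorrelation of the confounder. None of these results covers all continuous confounders.

A separate literature compares units across a known, sufficiently regular border (Keele and Titiunik, 2015; Cattaneo et al., 2026). It includes partially linear estimators (Porter, 2003), GP methods (Rischard et al., 2021) and weights optimized over a specified smoothness class (Armstrong and Kolesár, 2018; Imbens and Wager, 2019). That a jump identifies an effect is therefore classical. Our question is whether the ordinary spatial regression finds the effect, whatever form the jumps take.

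Our main result is that it does. For any exposure with finitely many values, Matérn GLS obeys the same bias bound, up to a constant, as an estimator that matches units within a short distance. The constant does not depend on the exposure map, and the bound holds for every dimension and Matérn smoothness. It yields consistency under any continuous confounding, including endogeneity, and allows estimated covariance parameters.

Last, we show where the phenomenon stops. Identifiability does not suffice once infinitely many exposure values are allowed. Universality of the kernel, which drives the theorem of Gilbert et al. (2025), does not suffice without noise. Thus the Matérn and squared exponential kernels, which are interchangeable in that theorem, behave differently here.

## 2 Data generation process

### 2.1 Outcome model

Let $\mathcal R\subset\mathbb R^d$ be compact and convex with non-empty interior. At locations $S_1,\dots,S_n\in\mathcal R$ we observe exposures $X_i\in\mathbb R^p$ and outcomes

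$$Y_i=X_i^\top\beta^*+g(S_i)+\epsilon_i .\tag{1}$$

Given the locations and exposures, the errors are uncorrelated, with mean zero and variance at most $\tau_0^2$. The confounder $g(\cdot)$ is a continuous function, or a random function with continuous paths, and does not change with $n$. Its dependence on the other variables is unrestricted.

We write $X,Y,g,\epsilon$ for the stacked values. The norm $\|g\|_{C^\alpha}$ is the smallest Hölder norm of order $\alpha$ among extensions of $g(\cdot)$ to $\mathbb R^d$.

### 2.2 Sampling locations

**Condition 1.** There are a constant $A$ and a sequence $t_n\to0$ such that every half-open axis-parallel cube of side $t\ge t_n$ contains at most $Ant^d$ locations, and contains at least $nt^d/A$ locations if it lies in $\mathcal R$.

Regular grids satisfy this condition. So do i.i.d. locations with a density bounded above and away from zero, almost surely for large $n$, with $t_n=C(\log n/n)^{1/d}$. This follows from Chernoff's inequality applied to lattice cubes of side $t_n/2$.

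### 2.3 Identifiability and exposure model

**Condition 2.** The $X_i$ lie in a fixed finite set $\mathcal V\subset\mathbb R^p$, and the eigenvalues of their sample covariance matrix are at least a constant $\lambda_0>0$.

For a binary exposure, this says only that neither group is a vanishing fraction of the sample. Assignment may be random, spatially dependent, or the indicator of an arbitrary measurable region. Factors and their interactions are covered by dummy coding.

Gilbert et al. (2025, Proposition 1) show that $\beta^*$ is identified against continuous confounders exactly when no non-zero linear combination of the exposures is continuous. A continuous function with finitely many values on $\mathcal R$ is constant, so non-degenerate discrete exposures meet this criterion.

## 3 The analysis model and the consistency of its estimator

### 3.1 Analysis model

The working covariance is $\Sigma=K+\tau^2I$, where $\tau^2>0$ and $K$ is Matérn with variance $\sigma^2$, decay $\phi$ and smoothness $0<\nu<\infty$. Put $m=\nu+d/2$. The RKHS of $K$ on $\mathbb R^d$ is the Sobolev space $H^m$, with

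$$\|f\|_K^2=\varsigma^{-1}\int f\,(\phi^2-\Delta)^mf,\qquad \varsigma=(4\pi)^{d/2}\sigma^2\phi^{2\nu}\,\Gamma(m)/\Gamma(\nu).$$

The GLS estimator is

$$\hat\beta_{GLS}=WY,\qquad W=(X^\top\Pi X)^{-1}X^\top\Pi .$$

Here $\Pi=\Sigma^{-1}$, or $\Pi=\Sigma^{-1}-\Sigma^{-1}11^\top\Sigma^{-1}/(1^\top\Sigma^{-1}1)$ if an intercept is fitted. All results cover both versions. We set $W=0$ if the inverse does not exist.

We fix $\nu$ and let $\phi$ range over a compact interval $\Phi\subset(0,\infty)$. The weights then depend on the covariance parameters only through $\phi$ and the bandwidth

$$b=\{\tau^2/(n\varsigma)\}^{1/(2m)}.$$

Call a cube $b(j+[0,2)^d)$, $j\in\mathbb Z^d$, a *block* if it lies in $\mathcal R$. Define

$$G_b=\frac1{n^2b^d}\sum_{\text{blocks }B}\ \sum_{i,k:\,S_i,S_k\in B}(X_i-X_k)(X_i-X_k)^\top .$$

This is an empirical variogram of the exposure at distances of order $b$.

### 3.2 Bias of GLS under spatial confounding

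Our main inequality is deterministic. All proofs are given in the Supplement.

**Theorem 1.** *Let $0<\alpha<m-1/2$. There is a constant $C$, depending only on $\mathcal R,A,\mathcal V,\lambda_0,\nu,\Phi$ and $\alpha$, such that under Conditions 1 and 2 the following hold whenever $Ct_n\le b\le1/C$.*

*(a) The weights satisfy $\sum_{j,i}|W_{ji}|\le C$, and $|Wg|\le Cb^\alpha\|g\|_{C^\alpha}$ for every $g(\cdot)$.*

*(b) $C^{-1}G_b\preceq n^{-1}\tau^2X^\top\Pi X\preceq CG_b$, and $G_b\succeq C^{-1}bI$.*

GLS can give an exposed unit a negative weight. Part (a) says that such weights cannot accumulate, however intricate the map is. Part (b) says that the information grows at least as fast as $nb$.

We give some intuition. The prewhitening argument of Gilbert et al. (2025) bounds the bias for a scalar exposure by $(g^\top\Sigma^{-1}g/X^\top\Sigma^{-1}X)^{1/2}$. This is useful when the exposure has more high-frequency energy than the confounder. That need not hold here. The indicator of a half-space has every Sobolev smoothness below $1/2$, whereas a continuous function may have none.

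We instead bound the absolute sum of $\Pi X$ by the *absolute* differences between neighbouring exposures. We then bound $X^\top\Pi X$ from below by their *squared* differences. The second bound holds because a smooth surface cannot pass between two levels without visiting values that the exposure never takes. For a binary exposure, absolute and squared differences coincide, so the ratio of the two bounds is a constant. Finally, a partition of a convex region into two substantial parts must have a substantial border, which gives $G_b\succeq C^{-1}bI$.

### 3.3 Consistency under spatial confounding and endogeneity

**Theorem 2.** *Suppose (1) holds, and Conditions 1 and 2 hold with probability tending to one. If $\underline b_n/t_n\to\infty$ and $\overline b_n\to0$, then*

$$\sup_{\phi\in\Phi,\ \underline b_n\le b\le\overline b_n}|\hat\beta_{GLS}-\beta^*|\to_p0 .$$

*In particular, for grids and for the i.i.d. designs of Section 2.2, $\hat\beta_{GLS}$ is consistent for any fixed Matérn parameters. It remains consistent for any data-dependent choice of $(\sigma^2,\phi,\tau^2)$ from a compact subset of $(0,\infty)^3$.*

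The last statement includes maximum likelihood and restricted maximum likelihood over a compact parameter set. As an example, let $g(\cdot)$ be a Matérn GP with very small smoothness, and expose exactly those locations at which $g(\cdot)$ exceeds its spatial median. The confounder then determines the exposure, and positivity fails completely. GLS is still consistent, whatever working smoothness is used.

### 3.4 Efficiency and interval estimation

Gilbert et al. (2025) raise the choice of working covariance and the validity of intervals as questions for future work. Theorem 1 gives answers for discrete exposures when the smoothness of the confounder is specified.

**Theorem 3.** *Let $p=1$ and $0<\alpha<m-1/2$. Condition on locations and exposures that satisfy Conditions 1 and 2. Let the errors be i.i.d. from a fixed law with variance $\tau_0^2>0$, and let $g(\cdot)$ be non-random.*

*(a) Suppose the errors are Gaussian and $b$, in the range of Theorem 1, solves $\tau^2X^\top\Pi X=b^{-2\alpha}$. Then*

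$$cb^{2\alpha}\le\inf_{\tilde\beta}\sup E(\tilde\beta-\beta^*)^2\le\sup E(\hat\beta_{GLS}-\beta^*)^2\le Cb^{2\alpha}.$$

*The infimum is over all estimators, and the suprema are over $\beta^*\in\mathbb R$ and $\|g\|_{C^\alpha}\le1$. The positive constants do not depend on $n$ or on the exposure map. A solution $b$ exists for large $n$ if $nt_n^{2\alpha}\to0$.*

*(b) Suppose the working parameters do not depend on $Y$, and that $\tau^2\ge\tau_0^2$, $b\to0$, $b/t_n\to\infty$ and $b^{2\alpha}\tau^2X^\top\Pi X\to0$. Then the usual normal interval, with standard error $(X^\top\Pi X)^{-1/2}$, has at least its nominal coverage asymptotically, uniformly over $\|g\|_{C^\alpha}\le1$.*

The tuning equation does not involve the outcome. For the i.i.d. designs above it is solvable whenever $\alpha>d/2$. If $G_b\asymp b^\theta$, the resulting error has order $n^{-\alpha/(2\alpha+\theta)}$. Exposure noise gives $\theta=0$ and a smooth border gives $\theta=1$. The analyst need not know which geometry applies.

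### 3.5 Spatially varying effects

Negative weights could make GLS misleading when the effect varies over space. For a binary exposure this does not happen in the limit.

**Proposition 1.** *Let $(S_i,X_i)$ be i.i.d., with $X_i$ binary and non-constant and with the density of $S_i$ bounded above and away from zero. Replace $\beta^*$ in (1) by $\beta^*(S_i)$, where $\beta^*(\cdot)$ is continuous. Let $\Xi$ be the intersection of the supports of the exposed and unexposed locations. For fixed Matérn parameters,*

$$\min_\Xi\beta^*(\cdot)-o_p(1)\le\hat\beta_{GLS}\le\max_\Xi\beta^*(\cdot)+o_p(1).$$

### 3.6 The roles of discreteness and of the kernel

A subset of the space $C(\mathcal R)$ of continuous functions is *meagre* if it is a countable union of nowhere dense sets. Its complement is then dense.

**Theorem 4.** *Let the locations be i.i.d. uniform on $[-1,1]^d$, and fix the working parameters, with $\tau^2>0$. In each of the following cases, $\hat\beta_{GLS}$ is bounded in probability only for a meagre set of continuous confounders.*

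*(a) The kernel is Matérn, $\mathcal V\subset\mathbb R$ is any bounded infinite set, and $X_i=X(S_i)$ for a suitable measurable map $X(\cdot)$ into $\mathcal V$ that jumps across the hyperplane $s_1=0$.*

*(b) The kernel is $\sigma^2\exp(-\phi|s-s'|^2)$, and $X_i=1\{S_{i1}>0\}$.*

The effect is identified in both cases. Theorems 2 and 4(a) therefore give a characterization. For a bounded set $\mathcal V\subset\mathbb R$, Matérn GLS is consistent for all identified $\mathcal V$-valued exposures and all continuous confounders if and only if $\mathcal V$ is finite.

Part (b) is a Gibbs phenomenon. The squared exponential fit behaves like a global polynomial of growing degree, and its residuals oscillate far from the jump. This parallels the warning of Gelman and Imbens (2019) against high-order polynomials in discontinuity designs.

## 4 Conclusion

For discrete exposures, the standard Matérn regression adjusts for every continuous spatial confounder. It needs neither exposure noise nor a separation of scales, because the exposure changes in jumps and the confounder does not. Whether a working covariance can exploit this depends on more than its universality.

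The results have limits. Condition 1 is stronger than full support of the sampling density. Additional non-discrete covariates and unconstrained likelihood maximization are not treated. The constants in Theorem 1 are not evaluated, and Theorem 4 does not say how large the bias is at practical sample sizes. Like any discontinuity analysis, GLS is also vulnerable to a confounder that jumps at the same border as the exposure.

---

# Supplementary materials

## S1 Bias of GLS: Proof of Theorem 1

We begin with notation. The positive constants $c,C$ may change between lines, and $b$ and $t_n/b$ are taken sufficiently small.

Rescale space by putting $D=\mathcal R/b$, $y_i=S_i/b$ and $\mu=(nb^d)^{-1}\sum_i\delta_{y_i}$. A vector in $\mathbb R^n$ is integrated against $\mu$ by summing over its indices, so ties among locations are allowed. *Cells* are the cubes $j+[0,1)^d$, and blocks become the cubes $j+[0,2)^d\subset D$. For cubes $Q$ of side at least $t_n/b$, Condition 1 gives $\mu(Q)\le A|Q|$, and $\mu(Q)\ge|Q|/A$ if $Q\subset D$. By convexity,

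$$|\{y:\operatorname{dist}(y,\partial D)\le t\}|\le Ctb^{1-d}\qquad(t\le C/b).\tag{S1}$$

For $f,h\in H^m$ and $x\in\mathbb R^n$, let

$$L=(\phi^2b^2-\Delta)^m,\qquad a(f,h)=\int h\,Lf,\qquad J_x(f)=\int(x-f)^2d\mu+a(f,f).$$

The definition of $b$ gives $nb^dJ_x\{u(b\,\cdot)\}=\sum_i\{x_i-u(S_i)\}^2+\tau^2\|u\|_K^2$. By the kernel ridge regression identities, the minimizer $U$ of $J_x$ and its residuals $r_i=x_i-U(y_i)$ satisfy

$$r=\tau^2\Sigma^{-1}x,\qquad LU=r\mu,\qquad \mathcal E(x):=J_x(U)=\frac{\tau^2x^\top\Sigma^{-1}x}{nb^d}.\tag{S2}$$

For $q=1,2$, put

$$\mathcal D_q(x)=(nb^d)^{-2}\sum_{\text{blocks }B}\ \sum_{i,k:\,y_i,y_k\in B}|x_i-x_k|^q .$$

Then $b^d\mathcal D_2(Xe)=e^\top G_be$. Fix an even smooth function $\kappa$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil m\rceil$. Write $\kappa_t=t^{-d}\kappa(\cdot/t)$.

We use three facts about $L$. Note throughout that $m>d/2\ge1/2$.

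*A sampling inequality.* Let $|f|_Q$ be the Sobolev–Slobodeckij seminorm of order $m$ on a cube $Q$ of fixed size. We use the following standard properties (Grisvard, 1985, Chapter 1; Dupont and Scott, 1980).

- The norm of $H^m(Q)$ is equivalent to $\|f\|_{L^2(Q')}+|f|_Q$ for any fixed subcube $Q'\subseteq Q$.
- This norm dominates the $C^\theta(Q)$ norm for $0<\theta<\min(\nu,1)$.
- For cubes with bounded overlap, $\sum_Q|f|_Q^2\le Ca(f,f)$.

If $Q\subset D$, divide it into subcubes of side $\eta$. Condition 1 gives $\|f\|_{L^2(Q)}^2\le2A\int_Qf^2d\mu+C\eta^{2\theta}\|f\|_{H^m(Q)}^2$. Taking $\eta$ small, we obtain

$$\|f\|_{H^m(Q)}^2\le C\Big(\int_Qf^2d\mu+|f|_Q^2\Big).\tag{S3}$$

*Off-diagonal decay.* Outside the support of $f$,

$$Lf=\ell*f,\qquad|\ell(h)|\le C|h|^{-d-2m}.\tag{S4}$$

For integer $m$ we have $\ell=0$. Otherwise, apply the identity

$$\lambda^m=\Gamma(-m)^{-1}\int_0^\infty\Big\{e^{-t\lambda}-\sum_{k<m}\frac{(-t\lambda)^k}{k!}\Big\}t^{-m-1}dt$$

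to $\phi^2b^2-\Delta$. The polynomial terms are local operators, so

$$\ell(h)=\Gamma(-m)^{-1}\int_0^\infty(4\pi t)^{-d/2}e^{-\phi^2b^2t-|h|^2/(4t)}\,t^{-m-1}dt,$$

which gives (S4). Using (S4) for $|h|>2t$ and Fourier inversion for $|h|\le2t$, we also get

$$|L\kappa_t(h)|\le C(t+|h|)^{-d-2m}\qquad(1\le t\le1/b).\tag{S5}$$

*A commutator bound.* By the mean value theorem, the values of the symbol of $L$ at $\xi$ and $\xi'$ differ by at most

$$C|\xi-\xi'|(1+|\xi-\xi'|)^{3m}(1+|\xi|)^m(1+|\xi'|)^{m-1}.$$

Plancherel's theorem and Young's inequality then give, for $\psi\in C_c^\infty$,

$$|a(\psi f,h)-a(f,\psi h)|\le C\|f\|_{H^m}\|h\|_{H^{m-1}}\int|\hat\psi(\xi)|\,|\xi|(1+|\xi|)^{3m}d\xi .\tag{S6}$$

*Proof of Theorem 1.* The proof uses Lemmas 1–3, which follow it.

**Step 1: upper bounds.** Let $\max_i|x_i|\le1$ and $N=\mathcal D_1(x)+b^{1-d}$. Lemma 2 supplies $v\in C_c^\infty$ such that

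$$\int|x-v|\,d\mu+J_x(v)+\|Lv\|_1\le CN,\qquad\|\kappa_t*Lv\|_1\le Ct^{1/2-m}N\quad(1\le t\le1/b).\tag{S7}$$

We have $\Pi x=\Sigma^{-1}(x-\gamma1)$, where $\gamma=0$ without an intercept and $\gamma=1^\top\Sigma^{-1}x/1^\top\Sigma^{-1}1$ with one. Since $1^\top\Sigma^{-1}1\ge n/(n\sigma^2+\tau^2)$, we have $\mathcal E(1)\ge cb^{2m-d}$. Hence

$$\gamma^2\le\mathcal E(x)/\mathcal E(1)\le CNb^{d-2m}.$$

Fix $\chi\in C_c^\infty$ equal to one on $\mathcal R$, and put $h=\gamma\chi(b\,\cdot)$. Scaling gives $a(h,h)\le CN$ and

$$\|Lh\|_1\le C|\gamma|b^{2m-d}\le Cb^{m-1/2}N.$$

Thus (S7) also holds for the pair $(x-\gamma1,\,v-h)$. By Lemma 3, the vector $r=\tau^2\Pi x$ satisfies

$$\int|r|\,d\mu\le CN,\qquad\|\kappa_t*(r\mu)\|_1\le Ct^{1/2-m}N,\qquad\max_ir_i^2\le CN.\tag{S8}$$

Let $\|g\|_{C^\alpha}\le1$, extend $g(\cdot)$ to $\mathbb R^d$, and put $f=g(b\,\cdot)$. Taylor's theorem gives $\|f-\kappa_t*f\|_\infty\le C(bt)^\alpha$. Let $T$ be the power of two in $(1/(2b),1/b]$, and write

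$$f=(f-\kappa_1*\kappa_1*f)+\sum_{t=1,2,4,\dots,T/2}(\kappa_t+\kappa_{2t})*(\kappa_t-\kappa_{2t})*f+\kappa_T*\kappa_T*f .$$

Integrate against $r\mu$. In every term but the first, move the first convolution onto $r\mu$. By (S8) and $\alpha<m-1/2$,

$$\Big|\int rf\,d\mu\Big|\le CN\Big\{b^\alpha+\sum_tt^{1/2-m}(bt)^\alpha+b^{m-1/2}\Big\}\le Cb^\alpha N.$$

**Step 2: linear combinations of the exposures.** For a unit vector $e$, the vector $Xe$ is bounded, has at most $|\mathcal V|$ distinct values, and has sample variance at least $\lambda_0$. Lemma 2 gives $\mathcal D_1(Xe)\ge cb^{1-d}$, so the term $b^{1-d}$ in $N$ can be dropped. Lemma 1 applies to $Xe-\gamma1$. By homogeneity, for every $e\in\mathbb R^p$ and $r=\tau^2\Pi Xe$,

$$\int|r|\,d\mu\le C\mathcal D_1(Xe),\qquad\Big|\int rf\,d\mu\Big|\le Cb^\alpha\mathcal D_1(Xe),\qquad\int r\,Xe\,d\mu\ge c\mathcal D_2(Xe).\tag{S9}$$

**Step 3: inversion.** Different contrasts can carry very different amounts of information. We handle this with a basis argument in the spirit of the bounds on scaled projections of Stewart (1989).

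Grouping pairs by their difference $\delta=X_i-X_k\ne0$ gives

$$\mathcal D_q(Xe)=\sum_\delta\omega(\delta)|\delta^\top e|^q,$$

with the same weights $\omega(\delta)\ge0$ for $q=1,2$. Choose $\delta_1,\dots,\delta_p$ successively, with $\delta_l$ maximizing $\omega$ outside the span of its predecessors. Put $\omega_l=\omega(\delta_l)$ and $\Omega=\operatorname{diag}(\omega_l)$. Let $e_1,\dots,e_p$ be the dual basis. Only finitely many bases can arise, since $\mathcal V$ is finite.

If $\delta^\top e_l\ne0$, then $\delta$ lies outside the span of $\delta_1,\dots,\delta_{l-1}$, so $\omega(\delta)\le\omega_l$. Therefore

$$cb^{1-d}\le\mathcal D_1(Xe_l)\le C\omega_l,\qquad\mathcal D_2\Big(\sum_lt_lXe_l\Big)\ge\sum_l\omega_lt_l^2.\tag{S10}$$

Let $P$ have rows $\tau^2(Xe_l)^\top\Pi/(nb^d)$, and let $M=PX(e_1,\dots,e_p)$. The matrix $M$ is symmetric. By (S9) and (S10),

$$|M_{kl}|\le C\min(\omega_k,\omega_l),\qquad M\succeq c\Omega .$$

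Thus $\Omega^{-1}M$ has bounded entries and determinant at least $c$, so its inverse is bounded. Now

$$W=(e_1,\dots,e_p)(\Omega^{-1}M)^{-1}\Omega^{-1}P,$$

and (S9) and (S10) give (a). The entrywise bound also gives $M\preceq C\Omega$. Together with (S9) and (S10), this gives (b). ∎

**Lemma 1.** *If $x$ has at most $k$ distinct entries, then $\mathcal D_2(x)\le C_k\,\mathcal E(x)$.*

*Proof.* For a block $B$, let $\bar x$ be the $\mu$-mean of $x$ on $B$, and put

$$s_B^2=\int_B(x-\bar x)^2d\mu,\qquad e_B^2=\int_B(x-U)^2d\mu+|U|_B^2 .$$

We have $\mathcal D_2(x)=\sum_B2\mu(B)s_B^2$ and $\sum_Be_B^2\le C\mathcal E(x)$. It therefore suffices to show that $e_B\ge c_ks_B$.

Subtract $\bar x$ from $x$ and $U$, and rescale both so that $s_B=1$. We may assume $e_B\le1/2$. Then (S3) gives $\|U\|_{C^\theta(B)}\le C$. Also, $U$ is at distance at least $1/2$ from every constant in $L^2(B,\mu)$. Hence $U(B)$ is an interval of length at least some $c_1>0$.

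This interval contains a value $U(y)$ at distance at least $c_1/(4k)$ from all entries of $x$. By the Hölder bound, there is a subcube of $B$ containing $y$, of fixed side $\eta_k$, on which $U$ stays at distance at least $c_1/(8k)$ from all entries. Thus $e_B^2\ge\{c_1/(8k)\}^2\eta_k^d/A$. ∎

**Lemma 2.** *Let $\max_i|x_i|\le1$ and $N=\mathcal D_1(x)+b^{1-d}$. There is a function $v\in C_c^\infty$ satisfying (S7) whose derivatives of each order are bounded by constants. If the sample variance of $x$ is at least $c_0>0$, then $\mathcal D_1(x)\ge cb^{1-d}$ for small $b$, with constants depending on $c_0$.*

*Proof.* On the cell $j+[0,1)^d$, let $v_0$ be the $\mu$-mean of $x$ over that cell if $j+[0,2)^d\subset D$, and zero otherwise. By (S1), only $O(b^{1-d})$ cells of the second kind meet or adjoin $D$. Two cells of the first kind that share a face lie in a common block. Therefore

$$\int|x-v_0|\,d\mu+\operatorname{TV}(v_0)\le CN,$$

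where TV denotes total variation.

Put $v=\kappa*v_0$. On each cell, $|v-v_0|$ is at most a constant times the sum of the nearby jumps of $v_0$. So $\int|x-v|\,d\mu\le CN$, and the same bound holds for $\int(x-v)^2d\mu$. Next,

$$(L\kappa_t*v_0)(y)=(\phi b)^{2m}v_0(y)+\int L\kappa_t(h)\{v_0(y-h)-v_0(y)\}\,dh .$$

By (S5), for $1\le t\le1/b$,

$$\|L\kappa_t*v_0\|_1\le Cb^{2m-d}+Ct^{1-2m}\operatorname{TV}(v_0)\le Ct^{1-2m}N.$$

Taking $t=1$ bounds $\|Lv\|_1$, and hence $a(v,v)\le\|v\|_\infty\|Lv\|_1$. Since $\kappa_t*Lv=\kappa*L\kappa_t*v_0$ and $1-2m\le1/2-m$, (S7) follows.

For the last claim, let $D'=\{y:\operatorname{dist}(y,D^c)>3\sqrt d\}$. This set is convex, has diameter at most $C/b$, and contains at most $C\mathcal D_1(x)$ of the variation of $v_0$. On a convex set, the $L^1$ distance of a function from its mean is at most half the diameter times its total variation (Acosta and Durán, 2004). If $\bar v$ is the mean of $v_0$ on $D'$, it follows that

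$$\tfrac12c_0b^{-d}\le\int|x-\bar v|\,d\mu\le Cb^{-1}\mathcal D_1(x)+Cb^{1-d}.$$

For small $b$, the last term can be absorbed on the left. ∎

The next lemma is related to bounds on Lebesgue constants of Sobolev kernels (Hangelbroek et al., 2010). Its absorption step adapts the commutator method of Sjöstrand (1995). The extra difficulty here is that $L$ is nonlocal and there are no data outside $D$.

**Lemma 3.** *Suppose $x\in\mathbb R^n$, $v\in C_c^\infty$ and $N\ge b^{1-d}$ satisfy (S7). Then $r=\tau^2\Sigma^{-1}x$ satisfies the first two bounds in (S8) for $1\le t\le1/b$, and $|r_i|\le|x_i-v(y_i)|+CN^{1/2}$.*

*Proof.* Put $z=v-U$, so that $r=x-v+z$. By (S2),

$$Lz+z\mu=F:=Lv+(v-x)\mu,\qquad\int z^2d\mu+a(z,z)=J_x(v)-J_x(U)\le CN.\tag{S11}$$

The signed measure $F$ has total variation at most $CN$.

*Decomposition.* Choose a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For a large integer $\Lambda$, fixed below, let

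$$\psi_j=\psi(\cdot/\Lambda-j),\qquad Q_j=\Lambda(j+[-1,1)^d),\qquad\mathcal I=\{j:Q_j\subset D\}.$$

Put $z_j=\psi_jz$, $\zeta_j=\|z_j\|_{H^m}$, $z'=\sum_{j\in\mathcal I}z_j$ and $z''=z-z'$. By (S3) and (S11),

$$\sum_{j\in\mathcal I}\zeta_j^2\le C_\Lambda N.\tag{S12}$$

By (S4), if $f$ and $h$ are supported in $Q_l$ and $Q_j$ with $|j-l|_\infty\ge3$, then

$$|a(f,h)|\le C\Lambda^{-2m}|j-l|^{-d-2m}\|f\|_2\|h\|_2.\tag{S13}$$

Expanding $a(z',z')$ and using (S12) and (S13) gives $a(z',z')\le C_\Lambda N$. Hence $a(z'',z'')\le C_\Lambda N$.

The function $z''$ is supported in $Z$, the closure of $\bigcup_{j\notin\mathcal I}Q_j$. This set contains $D^c$, and $Z\cap D$ lies within distance $2\Lambda\sqrt d$ of $\partial D$.

*The exterior term.* For $t\ge1$, define $\ell_t=\ell$ on $\{|h|\ge t\}$. On $\{|h|<t\}$, let $\ell_t$ be the polynomial of degree less than $m$ for which all moments of $\ell_t$ of order less than $m$ vanish. By (S4) and scaling, this polynomial is bounded by $Ct^{-d-2m}$ on that ball. Hence $\int|\ell_t(h)|\,|h|^mdh\le Ct^{-m}$.

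The inequality $|e^{iu}-\sum_{k<m}(iu)^k/k!|\le C|u|^m$ now gives $|\hat\ell_t(\xi)|\le Ct^{-m}|\xi|^m$. Therefore

$$\|\ell_t*z''\|_2\le Ct^{-m}a(z'',z'')^{1/2}\le C_\Lambda t^{-m}N^{1/2}.$$

On the shell $\{y:t\le\operatorname{dist}(y,Z)<2t\}$ we have $Lz''=\ell_t*z''$. By (S1), the shell has volume at most $C_\Lambda tN$. Applying the Cauchy–Schwarz inequality and summing over dyadic shells gives

$$\int_{\operatorname{dist}(y,Z)\ge t}|Lz''|\le C_\Lambda t^{1/2-m}N.\tag{S14}$$

*The interior term.* Let $\mathcal I_0$ consist of those $j$ for which every $l$ with $|l-j|_\infty\le2$ belongs to $\mathcal I$. Fix $j\in\mathcal I_0$. In this part, constants written $C$ do not depend on $\Lambda$. Summing (S3) over the cells of $Q_j$ gives

$$\zeta_j^2\le C\Big\{\int z_j^2d\mu+a(z_j,z_j)\Big\}.$$

Testing (S11) against $\psi_jz_j$ gives

$$\int z_j^2d\mu+a(z,\psi_jz_j)=\int\psi_jz_j\,dF .$$

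Split $z$ into $\tilde z=\sum_{|l-j|_\infty\le2}z_l$, the remaining $z_l$ with $l\in\mathcal I$, and $z''$. Since $\psi_j\tilde z=z_j$, (S6) yields

$$|a(\tilde z,\psi_jz_j)-a(z_j,z_j)|\le C\Lambda^{-1}\zeta_j\sum_{|l-j|_\infty\le2}\zeta_l .$$

Use (S13) for the remaining $z_l$, and $\|z_j\|_\infty\le C\zeta_j$ for the terms involving $z''$ and $F$. Dividing by $\zeta_j$, we obtain

$$\zeta_j\le C\int\psi_j\,d|F|+C\int\psi_j|Lz''|+\frac C\Lambda\sum_{l\in\mathcal I}(1+|j-l|)^{-d-2m}\zeta_l .$$

Sum over $j\in\mathcal I_0$, and fix $\Lambda$ so large that the last terms contribute at most $\frac12\sum_{\mathcal I}\zeta_l$. From now on, constants may depend on $\Lambda$.

The first two terms contribute at most $CN$, by (S14) and because $\operatorname{dist}(Q_j,Z)\ge1$. The set $\mathcal I\setminus\mathcal I_0$ has at most $Cb^{1-d}\le CN$ elements, so (S12) gives $\sum_{\mathcal I\setminus\mathcal I_0}\zeta_j\le CN$. Hence $\sum_{\mathcal I}\zeta_j\le CN$, and

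$$\|z'\|_1+\int|z'|\,d\mu\le CN.$$

*The three bounds.* Since $|z''|\le|z|$ and $\mu(Z)\le Cb^{1-d}$, (S11) gives $\int|z''|\,d\mu\le CN$. Thus $\int|r|\,d\mu\le CN$.

Next, $r\mu=Lv-Lz'-Lz''$, and $\kappa_t*(r\mu)$ is supported within distance $t$ of $D$. We bound the three terms on that set.

- The term $\kappa_t*Lv$ is covered by (S7).
- By (S5), $\|\kappa_t*Lz'\|_1\le Ct^{-2m}N$.
- Where $\operatorname{dist}(y,Z)\ge2t$, the term $\kappa_t*Lz''$ is covered by (S14). The rest of the set has volume at most $CtN$, and Plancherel's theorem gives $\|\kappa_t*Lz''\|_2\le Ct^{-m}N^{1/2}$. It therefore contributes at most $Ct^{1/2-m}N$.

Finally, by convexity each $y_i$ lies in a lattice cube $Q$ of bounded side that contains a cell $Q'\subset D$. By (S3) and (S11), $|z(y_i)|\le C(\|z\|_{L^2(Q')}+|z|_Q)\le CN^{1/2}$. ∎

## S2 Consistency of GLS: Proof of Theorem 2

Work on the event where Conditions 1 and 2 hold, and write $\hat\beta_{GLS}-\beta^*=Wg+W\epsilon$. Fix $0<\alpha<m-1/2$. By Theorem 1(a),

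$$\sup|Wg|\le C\inf_{f\in C_c^\infty}\Big\{\sup_{\mathcal R}|g-f|+\overline b_n^{\,\alpha}\|f\|_{C^\alpha}\Big\}.$$

The right side tends to zero for every continuous path, and involves no other random quantity.

For the error term, put $\Psi=\Sigma/\tau^2\succeq I$. Let $\partial_1,\partial_2$ denote derivatives in $\log b$ and $\phi$. Each of $\partial_1$, $\partial_2$ and $\partial_1\partial_2$ multiplies the spectral density of $K/\tau^2$ by a bounded function. The corresponding derivatives of $\Psi$ therefore lie between $-C\Psi$ and $C\Psi$.

Let $Z$ be the design matrix, including any intercept, and put

$$P=\Psi^{-1}-\Psi^{-1}Z(Z^\top\Psi^{-1}Z)^{-1}Z^\top\Psi^{-1}.$$

Then $\partial_kW=-W(\partial_k\Psi)P$ and $\partial_kP=-P(\partial_k\Psi)P$, and $\Psi^{1/2}P\Psi^{1/2}$ is an orthogonal projection. By Theorem 1(b), the squared Frobenius norms of $W$, $\partial_1W$, $\partial_2W$ and $\partial_1\partial_2W$ are all at most

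$$C\operatorname{tr}(W\Psi W^\top)=C\operatorname{tr}\{(\tau^2X^\top\Pi X)^{-1}\}\le C/(nb).$$

On a rectangle of fixed size, any smooth function $F$ satisfies

$$\sup|F|^2\le C\int\big(|F|^2+|\partial_1F|^2+|\partial_2F|^2+|\partial_1\partial_2F|^2\big).$$

Apply this to $F=W\epsilon$ on the rectangles $[\log\underline b_n+k,\log\underline b_n+k+1]\times\Phi$ that cover the parameter range. Summing a geometric series gives

$$E(\sup|W\epsilon|^2\mid S,X)\le C/(n\underline b_n).$$

Condition 1 forces $nt_n^d\ge1/A$, so this tends to zero.

The last statements of the theorem follow because parameters in a compact set give $b\asymp n^{-1/(2m)}$, and $2m>d$. ∎

## S3 Efficiency and intervals: Proof of Theorem 3

Let $N=\mathcal D_1(X)+b^{1-d}$. For $p=1$, Step 3 of Section S1 gives $\tau^2X^\top\Pi X\asymp nb^dN$. We also have $\sum_iW_i^2\le(\tau^2X^\top\Pi X)^{-1}$.

(a) The upper bound follows from this variance bound and Theorem 1(a).

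For the lower bound, take the function $v$ of Lemma 2 for $x=X$, and put $f=v(\cdot/b)$. Then $\|f\|_{C^\alpha}\le Cb^{-\alpha}$ and

$$\sum_i\{X_i-f(S_i)\}^2\le Cnb^dN\le Cb^{-2\alpha}.$$

For small $c$, both $(\beta^*,g)=(0,0)$ and $(\beta^*,g)=(cb^\alpha,-cb^\alpha f)$ are admissible. The Kullback–Leibler divergence between their outcome distributions is bounded. Le Cam's two-point inequality gives the lower bound.

The quantity $b^{2\alpha}\tau^2X^\top\Pi X$ is continuous in $b$. It is $O(nt_n^{2\alpha})$ at $b=Ct_n$ and at least $cn$ at $b=1/C$. This proves that a solution exists.

(b) Put $s=(X^\top\Pi X)^{-1/2}$. Theorem 1(a) gives $Wg/s\to0$ uniformly over $\|g\|_{C^\alpha}\le1$. The variance of $W\epsilon/s$ is at most one. By the last bound in (S8),

$$\max_i\frac{\tau^2W_i^2}{s^2}=\frac{\max_ir_i^2}{\tau^2X^\top\Pi X}\le\frac C{nb^d}\to0.$$

By Lindeberg's theorem, every subsequential limit of $W\epsilon/s$ is centred normal with variance at most one. ∎

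## S4 Spatially varying effects: Proof of Proposition 1

Let $\pi_n=\sum_iW_iX_i\delta_{S_i}$. By Section S2, $\hat\beta_{GLS}=\int\beta^*d\pi_n+o_p(1)$. Fix a realization for which Conditions 1 and 2 eventually hold. The measures $\pi_n$ have mass one and, by Theorem 1(a), bounded total variation. It suffices to show that every weak limit point $\pi$ is non-negative and supported in $\Xi$.

If a continuous $f$ vanishes on the support of the exposed locations, then $\int f\,d\pi_n=0$. If it vanishes on the support of the unexposed locations, then $\int f\,d\pi_n=Wf\to0$. Hence $\pi$ is supported in $\Xi$.

Put $u=\sum_i(\Pi X)_iK(\cdot,S_i)$ and $T=X^\top\Pi X$. With $\gamma$ as in Section S1,

$$X_i=\gamma+u(S_i)+\tau^2(\Pi X)_i,\qquad\sum_i(\Pi X)_if(S_i)=\langle u,f\rangle_K,\qquad T=\|u\|_K^2+\tau^2|\Pi X|^2.\tag{S15}$$

Let $(u_n,\gamma_n)=(u,\gamma)/\sqrt T$. Then $\|u_n\|_K\le1$, $T\to\infty$, and the sample mean square of $\gamma+u$ is bounded. In particular, $\gamma_n$ is bounded.

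Take a subsequence along which $\gamma_n\to\gamma_\infty$ and $u_n\to u_\infty$ weakly in $H^m$, hence uniformly on $\mathcal R$. Condition 1 gives $u_\infty=-\gamma_\infty$ on $\mathcal R$. Either $\gamma=0$ or $\Pi1=0$, so (S15) gives $\langle u_n,u_\infty\rangle_K=0$. Thus $u_\infty=0$ and $\gamma_\infty=0$.

For $f\in C_c^\infty$, Rellich's theorem now gives $\|fu_n\|_{H^{m-1}}\to0$. By (S15), and (S6) in the original coordinates,

$$\int f^2d\pi_n\ge\langle u_n,f^2(u_n+\gamma_n)\rangle_K=\|fu_n\|_K^2+o(1).$$

Hence $\pi\ge0$. ∎

## S5 The roles of discreteness and of the kernel: Proof of Theorem 4

Each map $g(\cdot)\mapsto Wg$ is linear and continuous from $C(\mathcal R)$ into the space of random variables with convergence in probability. By the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.5), such a family is equicontinuous unless the points with bounded orbits form a meagre set. The set of $g(\cdot)$ for which $Wg+W\epsilon$ is bounded in probability is either empty or a translate of the set with bounded orbits.

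It therefore suffices to find, for every $M$, a sample size $n$ and a non-random continuous $g(\cdot)$ such that

$$\|g\|_\infty\le1,\qquad\operatorname{pr}(|Wg|>M)\ge1/2.\tag{S16}$$

### S5.1 Infinitely many exposure values

Choose distinct $a_k,a_k'\in\mathcal V$ with $\delta_k=a_k'-a_k\to0$. Start with a map that takes two different values of $\mathcal V$ on the two sides of $s_1=0$, and put $n_0=1$.

At stage $k$, choose a closed ball $B_k$ in the interior of $\mathcal R\cap\{s_1>1/2\}$, disjoint from the earlier balls, with probability at most $2^{-k}/(10n_{k-1})$. Let $Z(\cdot)$ be the current map, reset to $a_k$ on $B_k$. Let $\xi_i$ be $1\{S_i\in B_k\}$ times an independent fair Bernoulli variable, and consider the exposure $Z+\delta_k\xi$.

For every $f\in C_c^\infty$,

$$\tau^2Z^\top\Pi Z\le\sum_i\{Z(S_i)-f(S_i)\}^2+\tau^2\|f\|_K^2 .$$

Approximating $Z(\cdot)$ in $L^2$ gives $Z^\top\Pi Z=o_p(n)$. The variogram $G_b$ of $\xi$ is bounded away from zero with probability tending to one, so Theorem 1(b) gives $\xi^\top\Pi\xi\ge c_kn$. By the Cauchy–Schwarz inequality, $W\xi\to_p1/\delta_k$. Fix $n_k>n_{k-1}$ at which $|W\xi|>1/(2|\delta_k|)$ has probability above $0.9$.

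Now replace the Bernoulli variable for unit $i$ by the parity of $\lfloor S_{i1}/h\rfloor$. As $h\to0$, the joint law of the $n_k$ locations and parities converges to the previous joint law. The statistic $W\xi$ is an almost everywhere continuous function of these variables. For small $h$, the probability therefore remains above $0.8$. We now have $\xi_i=1_{A_k}(S_i)$ for a set $A_k\subset B_k$, and we take $Z+\delta_k1_{A_k}$ as the next map.

Let $X(\cdot)$ be the limiting map. It agrees with the stage-$k$ map at all $n_k$ locations with probability at least $0.9$. Choose a continuous $g_k(\cdot)$ with values in $[0,1]$ that equals $1_{A_k}$ outside a set of probability at most $1/(10n_k)$. At sample size $n_k$, we then have $|Wg_k|>1/(2|\delta_k|)$ with probability at least $0.6$. This proves (S16). ∎

### S5.2 The squared exponential kernel

In this section, let $N=\lceil\log n/\log\log n\rceil$ and fix $0<\delta<1/6$. Call a quantity *negligible* if it is $O_p(n^{-c})$ for some $c>0$. We use the following facts.

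- We have $C^N=n^{o(1)}$ and $\lfloor cN\rfloor!=n^{c+o(1)}$.
- By expansion in Legendre polynomials, the coefficients of a polynomial of degree at most $2N$ are at most $n^{o(1)}$ times its $L^2(\mathcal R)$ norm.
- If $f=e^{-\phi|s|^2}\sum_\iota a_\iota s^\iota$, with $\iota$ a multi-index, then $\sigma^2\|f\|_K^2=\sum_\iota a_\iota^2\,\iota!/(2\phi)^{|\iota|}$ (Steinwart and Christmann, 2008, Section 4.4).
- By the spectral representation of $K$, derivatives of $f$ of order $k\ge1$ are bounded by $C^k\sqrt{k!}\,\|f\|_K$.

Define $u$ and $\gamma$ as in (S15), which holds for any kernel. Put $r=\tau^2\Pi X$ and $E_n=r^\top X/n\le1$. Then $\|u\|_K^2\le n/\tau^2$ and $Wg=r^\top g/(nE_n)$.

**Step 1: the fit is nearly a polynomial.** Let $q_0$ be the Taylor polynomial of $\gamma+u$ of degree $\lfloor(1+\delta)N\rfloor$. Its error on $\mathcal R$ is at most $n^{-\delta/2+o(1)}$, so its sample mean square is bounded.

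Consider the monomials of degree at most $4N$, each multiplied by any one specified bounded function. By Chebyshev's inequality, all their sample means are within $n^{-1/3}$ of their expectations, with probability tending to one. It follows that $\|q_0\|_{L^2(\mathcal R)}\le C$ with probability tending to one.

Let $\bar q(t)$ be the average of $q_0$ over the slice $s_1=t$, and put $\bar r(t)=1\{t>0\}-\bar q(t)$. The same comparison shows that

$$\frac1n\sum_ir_if(S_{i1})-\frac12\int_{-1}^1\bar r f\quad\text{is negligible}.\tag{S17}$$

This holds for any non-random uniformly bounded sequence of functions $f$. It also holds uniformly over polynomials of degree at most $N$ bounded by one.

**Step 2: the residual is nearly orthogonal to lower degrees.** Let $q$ be a polynomial of degree at most $(1-2\delta)N$, bounded by one on $[-1,1]$. Put

$$f(s)=q(s_1)\,e^{-\phi|s|^2}\sum_{k\le\delta N/2}(\phi|s|^2)^k/k! .$$

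Then $\sup_{\mathcal R}|f-q|\le n^{-\delta/2+o(1)}$ and $\|f\|_K^2\le n^{1-\delta+o(1)}$. Since $\sum_ir_if(S_i)=\tau^2\langle u,f\rangle_K$, (S17) shows that $\int\bar rq$ is negligible, uniformly in $q$.

The Fourier partial sum of order $\lfloor N/2\rfloor$ of $1\{\sin\theta>0\}$ is a uniformly bounded polynomial $q$ in $\sin\theta$. It satisfies $\int_{-1}^1(1\{t>0\}-q)^2\le C/N$. With the corresponding $f$,

$$E_n\le\frac1n\sum_i\{X_i-f(S_i)\}^2+\frac{\tau^2}n\|f\|_K^2\le\frac{C_0}N\tag{S18}$$

with probability tending to one. The constant $C_0$ does not depend on $\delta$.

**Step 3: the sharp cutoff forces large weights.** Fix $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and put

$$F_k=\int\chi(\theta)\,\bar r(\sin\theta)\,e^{-ik\theta}d\theta .$$

The trigonometric polynomial $\bar q(\sin\theta)$ has degree at most $(1+\delta)N$, and its supremum is $O_p(N)$ by Nikolskii's inequality. Since $\hat\chi$ decays faster than any power, integration by parts at the jump gives

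$$F_k=(ik)^{-1}+O_p(N^{-3}),\qquad\text{uniformly in }k\ge(1+3\delta)N.$$

Next put $\chi_2=\chi\circ\arcsin$ and $\chi_1(t)=\chi_2(t)(1-t^2)^{-1/2}$. In terms of the Chebyshev polynomials $T_k$ and $U_{k-1}$, which are bounded by $1$ and $k$,

$$F_k=(-i)^k\int\bar r\,(\chi_1T_k+i\chi_2U_{k-1}).$$

By Jackson's theorem, $\chi_1$ and $\chi_2$ are within $O(N^{-4})$ of polynomials of degree at most $\delta N$. Step 2 therefore gives $F_k=O_p(N^{-3})$, uniformly in $1\le k\le(1-3\delta)N$.

Following Fejér's classical construction for divergent Fourier series, set

$$g_n(s)=\chi_1(s_1)\,\operatorname{Im}\sum_{3\delta N\le|j|\le N/2}j^{-1}e^{-i(N+j)\arcsin s_1}.$$

The partial sums of $\sum_j\sin(j\theta)/j$ are uniformly bounded. So $\|g_n\|_\infty\le C_1$, with $C_1$ independent of $n$ and $\delta$. By (S17) and the two estimates of $F_k$,

$$\frac{r^\top g_n}n=-\frac12\sum_{3\delta N\le j\le N/2}\frac1{j(N+j)}+O_p(N^{-2}).$$

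Together with (S18), this gives $|Wg_n|\ge\log\{1/(6\delta)\}/(4C_0)$ with probability tending to one. Since $\delta$ can be arbitrarily small, the functions $g_n/C_1$ establish (S16). ∎
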